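# Convergence Time and Critical Population Size of the Factorized Distribution Algorithm on Random Chains

Claude

*Autonomous unpublished manuscript*

We analyse the Factorized Distribution Algorithm (FDA) with truncation selection and a finite population on non separable functions of $n$ bits. The functions are chains of overlapping subfunctions of fixed order $k\ge3$. Their values are independent, with densities on $[0,1]$ bounded above and below, as in adjacent NK landscapes. FDA uses the exact factorization, a fixed truncation ratio, no elitism and a population of at most polynomial size. Two results hold with probability tending to one. First, the population size beyond which FDA reliably finds the optimum is $\sqrt n\,2^{(1+o(1))\ln n/\ln\ln n}$. Second, if the factor $1+o(1)$ is replaced by a constant above one, FDA converges to the optimum in $(1+o(1))L/I$ generations. Here $I$ is the selection intensity and $L=\Theta(\sqrt n)$ is the Fisher length of the curve of Boltzmann distributions. For these functions this proves the square root conjecture of Mühlenbein and Mahnig and identifies its constant.

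Keywords: factorized distribution, truncation selection, time to convergence, critical population size, NK landscapes, genetic drift

## 1. Introduction

An estimation of distribution algorithm samples a population from a probability model, selects the better points and fits a new model to them. For an additively decomposable function

$$f(\mathbf y)=\sum_{i=1}^l g_i(\mathbf y_{S_i}),\qquad \mathbf y\in\{0,1\}^n, \tag{1}$$

the model of FDA is a product of conditional distributions on the sets $S_i$. FDA is normally run with truncation selection, which keeps the best fraction $\tau$ of $N$ points. Its cost is $N$ times the number $GEN_e$ of generations until convergence.

For *OneMax* the equation for the response to selection gives the approximation

$$GEN_e\approx\frac{\pi}{2}\,\frac{\sqrt n}{I}, \tag{2}$$

where $I$ is the selection intensity (Mühlenbein & Schlierkamp-Voosen, 1994). Mühlenbein and Mahnig (1999) observed that Equation 2 also predicts the behaviour of FDA on non separable functions. Harder functions needed larger populations, but hardly more generations. They conjectured that $GEN_e$ is proportional to $\sqrt n/I$ once $N$ exceeds a critical size $N^*$, and they left a formula for $N^*$ open. Two questions arise: *What replaces Equation 2 when the sets $S_i$ overlap? And how large must the population be?*

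We answer both for chains of overlapping random subfunctions, defined in Section 2, and FDA without elitism. Let $\pi_\beta\propto e^{\beta f}$ be the Boltzmann distribution and $\sigma(\beta)$ the standard deviation of $f$ under $\pi_\beta$. For sufficiently large populations of polynomial size we prove

$$GEN_e=(1+o(1))\frac LI,\qquad L=\int_0^\infty\sigma(\beta)\,d\beta. \tag{3}$$

The population size beyond which FDA succeeds is

$$N^*=\sqrt n\;2^{(1+o(1))h},\qquad h=\frac{\ln n}{\ln\ln n}. \tag{4}$$

The leading term of the exponent does not depend on the order, the overlap, the densities or $\tau$. The factor $2^h$ exceeds every power of $\ln n$. It comes from rare stretches of the chain in which the optimal substring competes with about $2^h$ others of almost the same fitness. Selection then makes the optimal substring rare, and genetic drift removes it.

The known convergence theorems for FDA concern infinite populations (Mühlenbein et al., 1999; Zhang, 2004). Finite populations have been treated by approximate models for separable functions (Harik et al., 1999; Pelikan et al., 2000). Witt (2019) proved that the univariate algorithm UMDA optimizes *OneMax* in $O(\sqrt n)$ generations with a population of order $\sqrt n\ln n$. Rigorous runtime analysis has concentrated on such univariate models; see Doerr and Neumann (2021) and, recently, Krejca and Witt (2026). For random chains there are experiments (Pelikan et al., 2009), but we know of no published runtime proof for FDA. Chains can of course be solved by dynamic programming, or by reconstructing $f$ from its values (Wright & Pulavarty, 2005). FDA only learns which points were selected.

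Several ideas are taken from earlier work. The linear effect of truncation selection on one locus is classical (Kimura & Crow, 1978). Mahnig and Mühlenbein (2001) designed the Boltzmann schedule SDS, with steps proportional to $1/\sigma$, to imitate truncation selection. The quantity $L$ is known as Fisher or thermodynamic length (Crooks, 2007). Aldous et al. (2009) describe near-optimal solutions of random chains by local excursions from the optimum. The task here is to show that a finite population follows the Boltzmann curve, and to find the population size at which this fails.

Section 2 states the results. In Sections 3 and 4 we study the fitness function. Sections 5 and 6 treat selection and sampling in one generation, and Section 7 combines them over the whole run. Equations 3 and 4 are then derived in Sections 8 and 9.

## 2. FDA on Random Chains

Fix integers $k\ge3$ and $1\le s<k$. The *blocks* are

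$$S_i=\{(i-1)s+1,\dots,(i-1)s+k\},\qquad i=1,\dots,l,$$

so that $n=(l-1)s+k$. A block meets at most $d=2\lceil k/s\rceil-1$ blocks, itself included.

**Definition 1.** *The function (1) is a* random chain *if the $l2^k$ table entries $g_i(\cdot)$ are independent and each has a density on $[0,1]$ with values between $1/\rho$ and $\rho$. Here $\rho$ is a constant. The densities may differ from entry to entry.*

Almost surely $f$ is injective. Its optimum is denoted by $\mathbf y^*$.

**Example 1:** Uniform entries and $s=1$ give the adjacent NK landscapes with open ends. The case $k=3$, $s=2$ has the index sets of the function $F_{O-PEAK}$ of Mühlenbein and Mahnig (1999), and there $d=3$.

**Example 2:** Take arbitrary tables with entries in $[0,1]$ and fix a small $\varepsilon>0$. With probability $1-\varepsilon$ move an entry to a uniform point of $[0,1]$ within distance $\varepsilon$. Otherwise redraw it uniformly from $[0,1]$. Doing this independently for all entries gives a random chain.

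Fix $0<\tau<1$ and let $\mu=\lceil\tau N\rceil$. The selection intensity is $I=\varphi(\Phi^{-1}(1-\tau))/\tau$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. We use uniform initialization and omit the elitist step.

**FDA**

- **STEP 0:** Let $p_0$ be the uniform distribution and $t=0$.
- **STEP 1:** Draw $N$ independent points from $p_t$.
- **STEP 2:** Keep the $\mu$ best, breaking ties at random. Let $\hat p$ denote their empirical frequencies.
- **STEP 3:** With $S_0=\emptyset$, put
$$p_{t+1}(\mathbf y)=\prod_{i=1}^l\hat p(\mathbf y_{S_i\setminus S_{i-1}}\mid\mathbf y_{S_i\cap S_{i-1}}). \tag{5}$$
- **STEP 4:** Increase $t$ and return to STEP 1.

Let $GEN$ be the first generation that contains $\mathbf y^*$. Let $GEN_e$ be the first in which all points have the same fitness. *With high probability* means with probability $1-o(1)$ as $n\to\infty$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. Throughout, $A>1/2$ is an arbitrary constant.

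**Theorem 1.** *Fix $a>1$. With high probability a random chain has the following property. For every $N$ with $\sqrt n\,2^{ah}\le N\le n^A$, except with negligible probability, FDA converges to $\mathbf y^*$, and both $GEN$ and $GEN_e$ equal $(1+o(1))L/I=\Theta(\sqrt n)$.*

**Theorem 2.** *With high probability a random chain is such that FDA ever generates $\mathbf y^*$ only with probability $o(1)$, in each of the following cases:*

*(a) $N=\lceil\sqrt n\,2^{ah}\rceil$ for a constant $a$ with $1-3/d<a<1$;*

*(b) $N\le\sqrt n/\ln n$.*

Define the critical population size $N^*$ of $f$ as the least $N_0$ such that FDA finds $\mathbf y^*$ with probability at least $0.99$ for all $N_0\le N\le n^A$. Letting $a$ tend to $1$ from both sides gives the following.

**Corollary:** *For a random chain, Equation 4 holds with high probability. In particular $n^{1+o(1)}$ function evaluations suffice to find the exact optimum.*

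We do not prove that the success probability is monotone in $N$, and the sizes between cases (a) and (b) are not covered. The smallest single $N$ that succeeds is therefore determined only as $n^{1/2+o(1)}$.

In the proofs, $c$ and $C$ are positive constants that depend only on the fixed parameters. The symbol $\Lambda$ stands for a factor of at most $(\ln n)^C$. All three may change from line to line, and $n$ is assumed large.

## 3. Mapping to Paths and Windows

We represent strings as paths in a layered graph. A *vertex* at level $i$, $0<i<l$, is an assignment to $S_i\cap S_{i+1}$. Levels $0$ and $l$ have one vertex each. An *edge* $e$ of layer $i$ is an assignment to $S_i$. It leads from level $i-1$ to level $i$, and its weight $g(e)$ is its table entry. A string is a path with edges $e_i$ and vertices $v_i$.

Every model $p_t$ is a Markov chain on this graph. Hence on its support

$$p_t(\mathbf y)=\prod_{i=1}^l p_t(e_i)\Big/\prod_{i=1}^{l-1}p_t(v_i). \tag{6}$$

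For $t\ge1$ these marginals are empirical frequencies, so each is $0$ or at least $1/\mu$. An edge of probability zero never returns.

Let $V(v)$ be the largest weight of a path from $v$ to level $l$. The *loss* of an edge from $u$ to $v$ is

$$\Delta(e)=V(u)-g(e)-V(v).$$

Values of $V$ at one level differ by at most $k$, so $0\le\Delta(e)\le k+1$. The loss of a path is the sum over its edges, and $f(\mathbf y)=f(\mathbf y^*)-\Delta(\mathbf y)$. Exactly one edge out of each vertex before level $l$ has loss zero. The others are called *lossy*. A path of given length is determined by its first vertex and its lossy edges.

Divide the layers into *cells* of $8k$ consecutive layers, ignoring a remainder. In the cell with layers $i+1,\dots,i+8k$, let $z$ be the first bit of $S_{i+4k}$.

**Definition 2.** *The cell is* good *if each of its entries $g_j(\mathbf y)$ is within $1/(8k)$ of*

$$\frac14+\frac1{2k}\,\#\{\text{zeros of }\mathbf y\text{ in }S_j\setminus\{z\}\}.$$

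*The levels $i+2k$ and $i+6k$ of a good cell are* pins*, and so are the levels $0$ and $l$. A path is* right *at a pin if it has the same vertex there as $\mathbf y^*$. Otherwise it is* wrong*.*

Consider a bit other than $z$ in a block between the two pins of a good cell. Changing it from $1$ to $0$ raises $f$ by at least $c_0=1/(4k)$, whatever the other bits are. This has two consequences.

First, a path that is wrong at a pin can be *repaired* by setting the bits of that vertex to zero. Repair gains at least $c_0$, is at most $2^k$-to-one, and changes no vertex $k$ or more levels away.

Second, $\mathbf y^*$ is zero between the two pins, except possibly at $z$. We call the two paths of this form the *twins* of the cell, and write $\zeta>0$ for the difference of their weights.

Put $w=\lceil C_0\ln n\rceil$ with $C_0$ large, and $W=\lceil\ln^4n\rceil$. A *segment* is the interval between two consecutive pins. A *window* is an interval $J$ of length $|J|\le3w$ whose ends are pins. Let $\Gamma_J$ be the set of paths over $J$ that are right at both ends. We regard a window as a metavariable whose alleles are the elements of $\Gamma_J$. There are polynomially many alleles. Define

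$$Z_J(\beta)=\sum_{\gamma\in\Gamma_J}e^{-\beta\Delta(\gamma)},\qquad \pi^J_\beta(\gamma)=\frac{e^{-\beta\Delta(\gamma)}}{Z_J(\beta)}. \tag{7}$$

The function $\ln Z_J$ is nonnegative, decreasing and convex.

**Lemma 1.** *With high probability a random chain has the following properties.*

*(E1) Every interval of length $w$ contains at least $cw$ pins at distance at least $k$ from its ends.*

*(E2) For every $x\ge n^{-3/4}$, at most $Cnx$ lossy edges have $\Delta\le x$. No interval of length $w$ contains two lossy edges with $\Delta\le n^{-3/5}$.*

*(E3) For $\beta_*=\ln n/(\ln\ln n)^2$, all windows satisfy $Z_J(\beta_*)\le2^{(1+o(1))h}$.*

*(E4) Mark every $W$-th cell. For all $1\le b\le n^{3/4}$ and $|\xi|\le n^4$, at least $cn/(Wb)$ marked cells are good and satisfy*

$$\zeta\le1/b,\qquad|\sin(\xi\zeta/2)|\ge c\min(1,|\xi|/b).$$

**Proof:** Cells are good independently, with probability at least $c$. Chernoff's bound gives (E1).

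Given that a cell is good, $\pm\zeta$ is a signed sum of between $2$ and $2k$ independent variables with densities bounded below on $[-1/(8k),1/(8k)]$. So $\zeta$ has density at least $c$ on $[0,1/(8k)]$. It suffices to prove (E4) when $b$ is a power of two. For $|\xi|\le b$ we use the cells with $1/(16kb)\le\zeta\le1/(8kb)$. For a fixed $|\xi|\ge b$, the inequality $|\sin(\xi x/2)|\ge2c$ holds on at least half of $[0,1/(8kb)]$. Chernoff's bound and a union bound over a grid of values $\xi$ with spacing $c$ give (E4).

For the other two properties, let $F\ge0$ be integrable on $[0,\infty)$ and let $J$ be a fixed interval. We claim that

$$E\prod_{e\text{ lossy in }J}\bigl(1+F(\Delta(e))\bigr)\le\exp\Bigl(C|J|\int F\Bigr). \tag{8}$$

Condition on all layers to the right of layer $i$. The numbers $g(e)+V(v)$ in layer $i$ are then independent, with densities at most $\rho$. Let $e_0$ be an edge out of a vertex and $U$ a nonempty set of other edges out of it. Integrating over the edges in $U$ first gives

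$$E\Bigl[1_{\{\Delta(e_0)=0\}}\prod_{e\in U}F(\Delta(e))\Bigr]\le\Bigl(\rho\int F\Bigr)^{|U|}.$$

Sum over $e_0$ and $U$. Each vertex then contributes a factor of at most $\exp(C\int F)$, and different vertices use different entries. Induction over the layers proves (8).

Taking $F=1_{[0,x]}$ and $J=[0,l]$ for dyadic $x$ gives the first part of (E2) by Markov's inequality. Taking $F=(wx)^{-1}1_{[0,x]}$ shows that an interval of length $w$ contains two lossy edges with $\Delta\le x$ with probability at most $C(wx)^2$. This gives the second part.

Finally, $Z_J(\beta_*)$ is at most the product $\hat Z$ of $1+e^{-\beta_*\Delta(e)}$ over the lossy edges of an interval of length $3w$ containing $J$. Define $\lambda$ by $2^\lambda=\ln n/(\ln\ln n)^3$ and take

$$F(x)=(1+e^{-\beta_*x})^\lambda-1\le2^\lambda e^{-\beta_*x}.$$

Equation 8 gives $E\hat Z^\lambda\le\exp(Cw2^\lambda/\beta_*)=n^{o(1)}$. For every fixed $\varepsilon>0$ it follows that

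$$P(\hat Z\ge2^{(1+\varepsilon)h})\le n^{o(1)}2^{-\lambda(1+\varepsilon)h}=n^{-1-\varepsilon+o(1)}.$$

A union bound proves (E3). □

## 4. The Length of the Boltzmann Curve

To leading order, $L$ does not depend on the instance.

**Theorem 3.** *For a random chain, $EL=\Theta(\sqrt n)$ and $E|L-EL|=o(\sqrt n)$. If the tables $g_i$ have a common distribution independent of $n$, then $EL/\sqrt n$ converges. For all $B>0$,*

$$E\int_B^\infty\sigma(\beta)\,d\beta\le C\sqrt{n/B}. \tag{9}$$

**Proof:** Let $H(\beta)$ be the entropy of $\pi_\beta$. Then $H'(\beta)=-\beta\sigma(\beta)^2$, and $H(\beta)\le-\sum_e\pi_\beta(e)\ln\pi_\beta(e)$ by subadditivity. As a function of the entry $g(e)$, the probability $x=\pi_\beta(e)$ has derivative $\beta x(1-x)$. Hence

$$E[-x\ln x]\le\frac\rho\beta\int_0^1\frac{-\ln x}{1-x}\,dx\le\frac C\beta,$$

and $EH(\beta)\le Cn/\beta$. The Cauchy–Schwarz inequality gives $\int_B^{2B}\sigma\le\sqrt{H(B)}$. Summing over dyadic ranges proves (9).

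Now fix $B$ and let $\beta\le B$. Under $\pi_\beta$, given any vertex, every vertex $k$ levels away has conditional probability at least $c(B)$. So the influence of a vertex decays exponentially with distance, uniformly in the tables. Therefore $\mathrm{Cov}_{\pi_\beta}(g_i,f)$ is bounded. Up to an error exponentially small in $m$, it is a function of the tables within distance $m$ of $i$.

These covariances sum to $\sigma(\beta)^2$. Thus $\sigma(\beta)^2/n$ is bounded and its variance tends to zero. Its mean converges when the tables have a common distribution. Together with (9) this proves everything except the lower bound on $EL$.

For that bound let $\beta\le1$ and condition on all bits except the bits $z$ of the cells. These are then independent. Each good cell with $\zeta\ge1/(16k)$ contributes at least $c$ to the mean conditional variance. With high probability there are $cn$ such cells, and then $L\ge c\sqrt n$. □

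**Example 3:** For *OneMax* one finds $L=\frac\pi2\sqrt n$, which gives Equation 2. For the function $F3$ of Mühlenbein and Mahnig (1999) one finds $L=2\arccos(8^{-1/2})\sqrt{n/3}$, which is $0.889$ times as large. The ratios measured in their Table 2 lie between $0.88$ and $0.93$. These two functions are not random chains, so this comparison is only an illustration.

## 5. The Response to Truncation Selection

From now on $f$ is fixed and satisfies (E1)–(E4).

Attach an independent uniform label to each point in order to break ties. The *threshold* is the $(\mu+1)$-st best pair of fitness and label. Given the threshold, the selected points in random order are independent. Their distribution $p^s$ is the model $p$ conditioned on beating the threshold.

The probability $\tau'$ of beating the threshold is distributed as the $(\mu+1)$-st smallest of $N$ uniform variables. Call the threshold *typical* if $|\tau'-\tau|\le n^{-1/4}\ln n$. For $N\ge\sqrt n$, Hoeffding's inequality shows that it is typical except with negligible probability.

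**Definition 3.** *Let $b=1+\beta$, and let $c_1>0$ be a sufficiently small constant. A Markov chain $p$ is* $\beta$-regular *if the following hold.*

*(R1) Conditioning on a vertex of positive probability changes the distribution at any level $W$ or more away by at most $\exp(-\ln^2n)$ in total variation.*

*(R2) Every edge with $\Delta(e)>\ln^3n/b$ has probability zero.*

*(R3) In every good cell with $\zeta\le1/b$, both twins have probability at least $c_1$.*

On a regular model, truncation acts locally like Boltzmann selection.

**Theorem 4.** *Let $p$ be $\beta$-regular with $\beta\le2n^{2/3}$. Put $X=f-E_pf$, $\sigma^2=\mathrm{Var}_pf$, $\delta=I/\sigma$ and $\vartheta=n^{-1/7}\delta/b$. Then every string has negligible probability, and*

$$\frac{cn}{Wb^3}\le\sigma^2\le\frac{\Lambda n}{b^3}. \tag{10}$$

*Let $\gamma$ be a vertex or a path of length at most $3w$, with $p(\gamma)>0$. Then $|E_p[X\mid\gamma]|\le\Lambda/b$, and for every typical threshold*

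$$p^s(\gamma)=p(\gamma)\exp\bigl(\delta E_p[X\mid\gamma]+O(\vartheta)\bigr). \tag{11}$$

**Proof:** Write $X=\sum_jX_j$ with $X_j=E\Delta(e_j)-\Delta(e_j)$. By (R2) and (E2), $|X_j|\le\Lambda/b$, and at most $\Lambda n/b$ of the $X_j$ are not identically zero. By (R1) and the Markov property, conditioning on a piece of the path has a negligible effect on the joint distribution of everything $W$ or more levels away. This proves the upper bound in (10) and the bound on $E[X\mid\gamma]$.

Given the vertices at all pins, the segments are independent. By (E4) with $\xi=b$, there are $cn/(Wb)$ marked good cells with $c/b\le\zeta\le1/b$. By (R3) each contributes at least $c/b^2$ to the mean conditional variance. This proves the lower bound in (10). These cells are independent up to a negligible error, and in each of them no path has probability above $1-c_1$. So every string has negligible probability.

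Put $\nu=\sqrt{b/n}\le2n^{-1/6}$. By (10), $1/(b\sigma)$ and $\nu$ agree up to a factor $\Lambda$. Extend the interval of $\gamma$ by $W$ layers on each side, as far as the chain allows. Let $\omega$ be the pair of end vertices of the extended interval. Split $X=X_{in}+X_{out}$ into the layers inside and outside. Given $\omega$, the outside is independent of the inside.

We first prove a local limit theorem for $X_{out}$ given $\omega$. Let $\chi$ be the characteristic function of $X$, and $\chi_\omega$ that of $X_{out}$ given $\omega$. Put $\xi_0=Wb^{3/2}/\sqrt n\le\Lambda/\sigma$.

*Small frequencies.* We use the method of Tikhomirov (1980). Let $D_j$ and $D_j'$ be the sums of the $X_i$ over $|i-j|\le W$ and $|i-j|\le2W$. Then

$$e^{\mathrm i\xi X}=e^{\mathrm i\xi(X-D_j)}+\mathrm i\xi D_je^{\mathrm i\xi(X-D'_j)}+O(\Lambda\xi^2/b^2).$$

Multiply by $\mathrm iX_j$, take expectations and sum over $j$. Up to negligible errors, $X_j$ is independent of $X-D_j$, the product $X_jD_j$ is independent of $X-D_j'$, and $\sum_jEX_jD_j=\sigma^2$. Also $Ee^{\mathrm i\xi(X-D_j')}=\chi(\xi)+O(\Lambda|\xi|/b)$. For $|\xi|\le\xi_0$ we obtain

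$$\chi'(\xi)=-\xi\sigma^2\chi(\xi)+O(\Lambda n\xi_0^2/b^4).$$

Integration gives $|\chi(\xi)-e^{-\xi^2\sigma^2/2}|\le\Lambda n\xi_0^3/b^4\le\Lambda\nu$. Removing $W$ further layers on each side makes $X_{out}$ independent of $\omega$ up to a negligible error. Hence $|\chi_\omega-\chi|\le\Lambda\xi_0/b\le\Lambda\nu$ in the same range.

*Large frequencies.* Let $\xi_0\le|\xi|\le n^4$. Take the cells given by (E4), except for the bounded number within distance $W$ of the extended interval. Condition also on the vertices at their pins. The characteristic function then factorizes. By (R3), a cell with both pins right contributes a factor of modulus at most $1-c\sin^2(\xi\zeta/2)$. Up to a negligible error, the cells have both pins right independently, each with probability at least $c_1$. So, apart from a negligible term,

$$|\chi_\omega(\xi)|\le\exp\Bigl(-\frac{cn}{Wb}\min(1,\xi^2/b^2)\Bigr)\le e^{-cW}.$$

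The Gaussian characteristic function is also negligible beyond $\xi_0$, because $\xi_0^2\sigma^2\ge cW$.

*Inversion.* Let $U$ be an independent variable with density proportional to $(\sin(x/4)/x)^4$. It has a finite first moment, and its characteristic function vanishes outside $[-1,1]$. By Fourier inversion, $X_{out}+U/n^4$ has conditional density $\varphi(x/\sigma)/\sigma+O(\Lambda\nu/\sigma)$, uniformly in $x$ and $\omega$.

The added term exceeds $n^{-2}$ in modulus with probability $O(n^{-2})$, and $n^{-2}(1+1/\sigma)\le\nu^2$. For every open or closed interval $D$ of length at most $\Lambda/b$ with endpoint $x$, we conclude that

$$P(X_{out}\in D\mid\omega)=|D|\,\frac{\varphi(x/\sigma)}\sigma+O(\Lambda\nu^2). \tag{12}$$

Integrate the density over $|x|\le\sigma\ln n$ and use $|X_{in}|\le\Lambda\nu\sigma$. This shows that the distribution function of $X/\sigma$ is within $\Lambda\nu$ of $\Phi$.

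*Selection.* Let $x_*$ be the value of $X$ at a typical threshold. By the last remark, $\varphi(x_*/\sigma)/\tau'=I+O(\Lambda n^{-1/6})$. By (12), the probability of beating the threshold given $\gamma$ is

$$E\bigl[P(X_{out}>x_*\mid\omega)\bigm|\gamma\bigr]+\frac{\varphi(x_*/\sigma)}\sigma E[X_{in}\mid\gamma]+O(\Lambda\nu^2).$$

By (R1), the first term depends only negligibly on $\gamma$, and $E[X_{out}\mid\gamma]$ is negligible. Averaging over $\gamma$ shows that the first term is $\tau'+O(\Lambda\nu^2)$. Dividing by $\tau'$ gives

$$p^s(\gamma)/p(\gamma)=1+\delta E[X\mid\gamma]+O(\Lambda\nu n^{-1/6}).$$

Since $\delta|E[X\mid\gamma]|\le\Lambda\nu$, Equation 11 follows. □

## 6. Genetic Drift with Overlapping Blocks

Equation 5 joins pieces of different selected points. The new probability of a path is therefore not an empirical frequency. It nevertheless behaves like one if the sample is revealed one layer at a time. We write $Q(\psi)$ for the expectation of $\psi$ under $Q$.

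**Lemma 2.** *Let $Q$ be a Markov chain on the paths over an interval $J$, and let $\psi$ map these paths to $[0,1]$. Draw $\mu$ independent paths from a distribution that lies between $e^{-\vartheta}Q$ and $e^{\vartheta}Q$. Let $p'$ be the Markov chain fitted to them. Then there is an adapted process that leads from $Q(\psi)$ to $p'(\psi)$ in $|J|+1$ steps. Given the past, each new value is an average of $\mu$ independent variables in $[0,1]$, and its mean is within a factor $e^{\pm2\vartheta}$ of the previous value.*

**Proof:** Reveal the first vertices of the sample, and then one layer at a time. Let $F_j$ be the expectation of $\psi$ under the chain that follows $p'$ for the first vertex and the first $j$ layers, and $Q$ afterwards. Then $F_0$ is the average of $Q(\psi\mid u)$ over the sampled first vertices $u$, and $F_{|J|}=p'(\psi)$.

Let $e$ be an edge of the $j$-th layer that starts at a sampled vertex and has $Q(e)>0$. Extend $e$ backwards by $p'$ and forwards by $Q$, and let $\psi_j(e)$ be the resulting expectation of $\psi$. This number is known before layer $j$ is revealed. If the $m$-th sample enters the layer at $u^m$ and uses $e^m$, then

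$$F_j=\frac1\mu\sum_m\psi_j(e^m),\qquad F_{j-1}=\frac1\mu\sum_m\sum_eQ(e\mid u^m)\psi_j(e).$$

Given the past, the $e^m$ are independent. The distribution of $e^m$ is within a factor $e^{\pm2\vartheta}$ of $Q(\cdot\mid u^m)$. □

We combine this with a standard martingale estimate.

**Lemma 3.** *Let $0<\eta<1$, and let $Y_0,\dots,Y_M\ge0$ be an adapted process, possibly stopped. Before stopping, and given the past, let $Y_j$ be a sum of independent variables in $[0,\kappa]$ with mean within a factor $e^{\pm\vartheta_j}$ of $Y_{j-1}$. Suppose that $\sum\vartheta_j\le\eta/10$, $Y_0\le D$ and $M\kappa\le\eta^3D$. Then*

$$P\bigl(\max_j|Y_j-Y_0|>\eta D\bigr)\le2e^{-1/(48\eta)}.$$

**Proof:** Stop when the deviation first exceeds $\eta D$. Until then the conditional means are at most $3D$, and the drifts add up to at most $\eta D/2$ in modulus. For $|\lambda|\le1/\kappa$, each centered step has conditional moment generating function at most $\exp(3\lambda^2\kappa D)$. Apply the maximal inequality to the exponential supermartingale with $\lambda=\pm\eta/(12M\kappa)$. □

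## 7. FDA Follows the Boltzmann Curve

Fix $a>0$ and $0<\varepsilon\le c_0a/d$, and let $\sqrt n\,2^{ah}\le N\le n^A$. Put

$$\eta=2^{-\varepsilon h/4},\qquad B_0=(a-\varepsilon)h\ln2/d.$$

Then $\Lambda\eta\to0$ and $e^{-c_0B_0}\le\eta^2$. The failure probability in Lemma 3 is negligible.

Let $\sigma_t^2$ be the variance of $f$ under $p_t$. Define

$$\beta_0=0,\qquad\beta_{t+1}=\beta_t+\delta_t,\qquad\delta_t=I/\sigma_t,\qquad b_t=1+\beta_t,$$

and let $\vartheta_t$ be as in Theorem 4. Consider the run as long as $p_t$ is $\beta_t$-regular and $\beta_t\le2n^{2/3}$. By (10), $\delta_t$ equals $b_t^{3/2}/\sqrt n$ up to a factor $\Lambda$. In particular $\delta_t=o(b_t)$. Summing over dyadic ranges of $b_t$ gives, for these generations and $x\ge1$,

$$\#\{t:b_t\ge x\}\le\Lambda\sqrt{n/x},\qquad\sum_t\vartheta_t\le n^{-1/8}. \tag{13}$$

Let $t_0$ be the first generation with $\beta_t\ge B_0$. The *test functions* on $\Gamma_J$ are the constant $1$, the indicators of single paths, the indicators of being wrong at a given pin, the function $\Delta/(3w(k+1))$ and its square. There are polynomially many, with values in $[0,1]$.

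**Theorem 5.** *Let $B_1$ be an integer with $B_0+1\le B_1\le2n^{2/3}$ and*

$$Z_J(B_0)\le2^{(a-\varepsilon)h}Z_J(B_1)\quad\text{for all windows }J. \tag{14}$$

*Except with negligible probability, the following hold for all $t$ with $\beta_t\le B_1$. The model $p_t$ is $\beta_t$-regular and the threshold is typical. For $t\le t_0$,*

$$p_t(\mathbf y)\propto\exp\Bigl(\beta_tf(\mathbf y)+\sum_ir_{t,i}(e_i)\Bigr)\quad\text{with }|r_{t,i}|\le3\eta. \tag{15}$$

*For $t\ge t_0$, each pin is wrong with probability at most $\Lambda\eta$, and with probability zero if $\beta_t\ge\ln^4n$. For $t\ge t_0$, all windows and test functions also satisfy*

$$p_t(\psi\mid\Gamma_J)=\pi^J_{\beta_t}(\psi)+O(\Lambda\eta). \tag{16}$$

**Proof:** We stop all processes at the first untypical threshold. By (13), one occurs in the generations considered only with negligible probability.

*First phase.* We first show that (15) implies regularity. Under (15), changing a string in a bounded number of layers multiplies its probability by $(1+o(1))e^{\beta_tD}$, where $D$ is the change in fitness.

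By repair, a pin is right with probability at least $c$, given the vertex at a neighbouring pin. Each passage from one pin to the next therefore contracts total variation by $1-c$, and (E1) gives (R1). The same argument gives (R1) for every $\pi_\beta$. Property (R2) holds because losses are bounded and $\beta_t=O(h)$. Setting the bits other than $z$ to zero between the pins of a good cell shows that the twins together have probability at least $c$. Their ratio is at most $3$ if $\zeta\le1/b_t$. This gives (R3).

Overwriting one block changes at most $d$ subfunctions. So (15) also implies that every edge and vertex $x$ has probability at least $ce^{-dB_0}=c2^{-(a-\varepsilon)h}$.

Equation 15 holds for $t=0$. Consider the martingales

$$M_t(x)=\prod_{j<t}p_{j+1}(x)/p^s_j(x),$$

stopped at $t_0$, at the first generation where (15) fails, or when they exceed $2$. Given the threshold, $\mu p_{j+1}(x)$ is binomial with mean $\mu p_j^s(x)$. So Lemma 3 applies with $D=1$, $\kappa=C2^{-\varepsilon h}/\sqrt n$ and $M\le\Lambda\sqrt n$. Except with negligible probability, $|M_t(x)-1|\le\eta$ for all $x$ and $t$. By (11) and (13),

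$$\ln p_t(x)=\ln p_0(x)+\sum_{j<t}\delta_jE_{p_j}[X\mid x]+\ln M_t(x)+O(n^{-1/8}).$$

For every Markov chain, the conditional expectations of the parts to the left and to the right cancel in the following sum:

$$\sum_{i=1}^lE[X\mid e_i]-\sum_{i=1}^{l-1}E[X\mid v_i]=X(\mathbf y).$$

Inserting these two equations into (6) gives (15), also at the generation where we stopped. Hence (15) does not fail up to $t_0$.

*Second phase.* Now edges may become rare or die out, and we work with windows instead. Call a path of length $w$ *hopeless* if it is wrong at all its pins.

For an interval $J$ of length at most $3w$, let $Q_t(\gamma)$ be proportional to $p_t(\gamma)\exp(\delta_tE_{p_t}[X\mid\gamma])$. The exponent is a sum of terms for the edges and the two end vertices, so $Q_t$ is a Markov chain. If $p_t$ is regular, then (11) shows that the normalizing constant is $e^{O(\vartheta_t)}$ and that $p_t^s=Q_te^{O(\vartheta_t)}$. Thus Lemma 2 applies.

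If $J$ is a window, $E_{p_t}[X\mid\gamma]+\Delta(\gamma)$ is constant on $\Gamma_J$. Let $K_{t_0}$ be the probability under $p_{t_0}$ of the optimal path over $J$. We can then define numbers $K_t=K_t(J)$ recursively by

$$\frac{Q_t(\gamma)}{K_{t+1}}=e^{-\delta_t\Delta(\gamma)}\frac{p_t(\gamma)}{K_t},\qquad\gamma\in\Gamma_J. \tag{17}$$

Call generation $t\ge t_0$ *sound* if

- $p_t$ is $\beta_t$-regular,
- $p_t(\Gamma_J)>0$ and $K_t\ge1/(2Z_J(\beta_t))$ for all windows, and
- $E_{p_t}[X\mid\gamma]\le0$ for all hopeless $\gamma$ of positive probability.

In a sound generation, $K_{t+1}$ is known before sampling. It equals $(1+o(1))K_t$ by Theorem 4 and (R2). We follow three families of processes up to and including the first generation that is not sound or has $\beta_t>B_1$.

(i) For a window $J$, a test function $\psi$ and a multiple $B$ of $1/n$ in $[\beta_{t_0},B_1]$, put

$$Y_t=\frac1{K_t}\sum_{\gamma\in\Gamma_J}p_t(\gamma)\psi(\gamma)e^{-(B-\beta_t)\Delta(\gamma)}$$

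as long as $\beta_t\le B$. By (15), $Y_{t_0}=Z_J(B)(\pi_B^J(\psi)+O(w\eta))$. Apply Lemma 2 to the function $1_{\Gamma_J}\psi e^{-(B-\beta_{t+1})\Delta}$ and divide by $K_{t+1}$. By (17) this leads from $Y_t$ to $Y_{t+1}$, in steps with $\kappa=3Z_J(B_0)/\mu$. There are $M\le\Lambda\sqrt n$ steps in all, and (14) gives

$$M\kappa\le\Lambda2^{-\varepsilon h}Z_J(B).$$

Lemma 3 with $D=2Z_J(B)$ yields $|Y_t-Y_{t_0}|\le2\eta Z_J(B)$, except with negligible probability.

(ii) For $\gamma\in\Gamma_J$ put $R_t(\gamma)=p_t(\gamma)e^{\beta_t\Delta(\gamma)}/K_t$. It starts below $2$. By (17) and Lemma 2 it is a supermartingale up to an accumulated factor $\exp(O(wn^{-1/8}))\le2$. So its expectation at any stopping time is at most $4$. Except with negligible probability it stays below $\exp(\ln^2n)$.

(iii) For an interval of length $w$, consider the probability under $p_t$ that the path over it is hopeless. Repairing $cw$ pins shows that at $t_0$ this is at most $(Ce^{-c_0B_0})^{cw}\le n^{-ch}$. By soundness and Lemma 2 it is also a supermartingale up to a factor $2$. Except with negligible probability it stays below $n^{-ch/2}$, which is negligible.

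There are polynomially many processes, so we may assume all these bounds. It remains to show that they imply soundness and the assertions of the theorem at a generation $t$ with $\beta_t\le B_1$.

*Windows.* Choose $B$ within $1/n$ above $\beta_t$. Then (i) gives

$$p_t(\psi1_{\Gamma_J})=K_tZ_J(\beta_t)\bigl(\pi^J_{\beta_t}(\psi)+O(w\eta)\bigr). \tag{18}$$

Dividing by the case $\psi=1$ proves (16).

*Pins.* By (iii), a string drawn from $p_t$ contains a hopeless path only with negligible probability. Otherwise each layer lies in a window at whose ends the string is right. For an event $\mathcal E$ concerning one layer we obtain

$$p_t(\mathcal E)\le\sum_Jp_t(\mathcal E\cap\Gamma_J)+\text{negligible}, \tag{19}$$

where the sum runs over the at most $\Lambda$ windows containing that layer. By repair, a given pin is wrong under $\pi^J_{\beta_t}$ with probability at most $2^ke^{-c_0\beta_t}\le\eta$. Equations 16 and 19 show that under $p_t$ it is wrong with probability at most $\Lambda\eta$. Hence $p_t(\Gamma_J)=1-o(1)$, and (18) gives $K_tZ_J(\beta_t)=1+o(1)$.

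*Regularity.* By (ii), $p_t(\gamma)\le2\exp(\ln^2n-\beta_t\Delta(\gamma))$ on $\Gamma_J$. By (19), an edge with $\Delta(e)>\ln^3n/b_t$ thus has negligible probability. This is less than $1/\mu$, so it is zero, which proves (R2). A path in $\Gamma_J$ that is wrong at a pin has loss at least $c_0$. So the same argument excludes wrong pins when $\beta_t\ge\ln^4n$.

Property (R3) follows from (16). Indeed, on the segment $J$ inside a good cell with $\zeta\le1/b_t$, each twin has $\pi^J_{\beta_t}$-probability at least $e^{-1}/|\Gamma_J|\ge c$.

For (R1), condition on a vertex of positive probability. This probability is at least $n^{-A}$. So by (iii) the path meets a right pin within $w$ levels, in either direction, except with negligible probability. Conditioning on a right pin changes any distribution by at most $\Lambda\eta$. By the Markov property at the first right pin, $w$ steps of the chain contract total variation by a factor $\Lambda\eta$. This implies (R1).

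*Hopeless paths.* A hopeless path $\gamma$ has loss at least $cw$, as repairing its inner pins shows. On the other hand, $\beta\,\pi^J_\beta(\Delta)$ is at most the entropy of $\pi^J_\beta$, hence at most $k|J|$. By (16) and the bound on wrong pins, the mean loss of a segment $J$ under $p_t$ is at most $k|J|/\beta_t+\Lambda\eta$.

So the layers of $\gamma$ and those within distance $w$ of it have unconditional mean loss $o(w)$, and conditional mean loss at least $cw$. By the contraction just proved, conditioning on $\gamma$ changes the mean loss of all other layers by at most $Cw\sum_{j\ge1}(\Lambda\eta)^j=o(1)$. Therefore $E_{p_t}[X\mid\gamma]<0$, and generation $t$ is sound. □

## 8. The Time to Convergence

**Proof of Theorem 1:** Choose $\varepsilon$ so small that also $a-\varepsilon>1$. Since $B_0\ge\beta_*$, property (E3) gives (14) with $B_1=\lfloor2n^{2/3}\rfloor$. Let $t_1$ be the first generation with $\beta_t\ge n^{2/3}$. Theorem 5 applies up to $t_1$. Until then every string has negligible probability, so $GEN$ and $GEN_e$ exceed $t_1$.

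*The value of $t_1$.* Let $B_2=\ln^Cn$. For $C$ large, (13) shows that only $o(\sqrt n)$ generations up to $t_1$ have $\beta_t>B_2$. For $\beta_t\le B_2$ we have $\delta_t\le\Lambda/\sqrt n$, and we claim that

$$\sigma_t^2=\sigma(\beta)^2+O(\Lambda n\eta)\qquad\text{for all }\beta\in[\beta_t,\beta_{t+1}]. \tag{20}$$

Both $p_t$ and $\pi_\beta$ satisfy (R1), so only covariances at distance at most $W$ matter.

Let $t\le t_0$. Take an interval of length $W+1$, extend it by $W$ on both sides, and condition on the end vertices. By (15) the conditional distributions under $p_t$ and $\pi_\beta$ agree up to a factor $1+O(\Lambda\eta)$. Every pair of end vertices has probability $n^{-o(1)}$ under both measures. So by (R1) the conditioning has a negligible effect on the original interval. This proves (20).

Let $t>t_0$, and write the variance as a sum of covariances between the losses of segments. Under both measures the ends of two given segments are right with probability $1-O(\Lambda\eta)$. Given this event the segments are independent. So distinct segments have covariance $O(\Lambda\eta)$. By (16) the variances of a single segment under the two measures differ by $O(\Lambda\eta)$. This proves (20) again.

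Since $\sigma_t\delta_t=I$, Equation 20 gives

$$I\cdot\#\{t:\beta_t\le B_2\}=\sum_{\beta_t\le B_2}\sigma_t\delta_t=L+O\Bigl(\Lambda\sqrt{n\eta}+\int_{B_2}^\infty\sigma(\beta)\,d\beta\Bigr).$$

By Theorem 3, with high probability $f$ is such that $L=\Theta(\sqrt n)$ and the integral is $o(\sqrt n)$. Hence $t_1=(1+o(1))L/I$.

*The last generations.* At $t_1$ no pin is wrong. By (R2) and (E2), each segment retains at most one lossy edge, hence at most two paths. Only $m\le\Lambda n^{1/3}$ segments retain a lossy edge. In each of them the optimal path has probability at least $1/2-o(1)$, by (16).

From now on FDA is UMDA on $m$ independent bits $x_j$, where $x_j=1$ stands for the optimal path. The fitness is injective and increasing in each bit. If $m=0$ we are done. Otherwise let $q_j$ be the current probability of $x_j=1$.

Given a typical threshold, let $F(x)$ be the probability that the point $x$ beats it. Then $F$ is increasing, has mean $\tau'$, and takes values in $\{0,1\}$ except at one point. The expected change of $q_j$ is $\mathrm{Cov}(F,x_j)/\tau'\ge0$.

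Let $\partial_jF\in[0,1]$ be the difference of $F$ in bit $j$. The Efron–Stein inequality for independent bits gives

$$\mathrm{Var}\,F\le\sum_jq_j(1-q_j)E(\partial_jF)^2\le\sum_jq_j(1-q_j)E\,\partial_jF=\sum_j\mathrm{Cov}(F,x_j).$$

Put $U=\sum_j(1-q_j)$. As long as all $q_j\ge1/4$,

$$\mathrm{Var}\,F\ge c\bigl(1-\max_xp_t(x)\bigr)\ge c\max_j\min(q_j,1-q_j)\ge cU/m.$$

So the expectation of $U$ shrinks by a factor $1-c/m$ per generation.

Consider $T=\lceil m\ln^2n\rceil$ generations. By the Azuma–Hoeffding inequality, some $q_j$ falls below $1/4$ with probability at most $me^{-c\mu/T}$, which is negligible. Outside this event the expectation of $U$ at the end is negligible. Since $U$ is $0$ or at least $1/\mu$, it is $0$ except with negligible probability. The model is then concentrated on $\mathbf y^*$. As $T=o(\sqrt n)$, the theorem follows. □

## 9. The Critical Population Size

Property (E3) says that no window has many more than $2^h$ competitive alleles. We now show that almost this many occur somewhere, and that they can all avoid one edge of the optimum.

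**Lemma 4.** *Fix $0<a'<1$ and a small $\alpha>0$. With high probability a random chain has an edge $e^*$ of $\mathbf y^*$ such that*

$$\pi^J_\beta(e^*)\le\Lambda e^{44\alpha\beta}\bigl(2^{-a'h}+e^{-3\beta}\bigr) \tag{21}$$

*for all $\beta\ge\beta_*$ and all windows $J$ containing the layer of $e^*$.*

**Proof:** Let $m=2\lceil a'h/2\rceil$ and consider $m+5$ consecutive cells. The middle $m+1$ cells form the *core*. On each side there is a transition cell and then an outer cell. In each core cell except the central one, call the second bit of its $4k$-th block *spare*.

The *0-lane* is the zero string. The *1-lane* consists of the $2^m$ strings that are arbitrary on the spare bits, $1$ on the other bits of the core blocks, and $0$ elsewhere. The lanes share no vertex in the core. Indeed, if $k-s\ge2$ then a vertex has at least two bits and at most one is spare. If $k-s=1$ then no vertex contains a spare bit, because $k\ge3$.

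We prescribe reference weights. In the outer cells they are those of Definition 2. In the other cells, the edges of the lanes have weight $1-\alpha$ and all other edges have weight $\alpha$, with three exceptions:

- The zero edge $e^*$ in the $4k$-th layer of the central cell has weight $19\alpha$.
- The two edges of the 1-lane in the first and last core layer have weight $\frac12+6\alpha$. We call them *tolls*.

The cells form a *trap* if three conditions hold:

- All entries outside the core are within $\alpha/(32k)$ of their reference.
- Each core entry outside the lanes is within $\alpha$ of its reference.
- Each subpath of a lane in the core has total weight within $\alpha$ of its reference.

*A trap exists.* Reveal the core entries of the zero string from left to right, and require the running sum of their deviations to stay in $[-\alpha/4,\alpha/4]$. Each step succeeds with conditional probability at least $c$. Do the same for the all-ones path in the core.

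For each spare bit, at most $k$ edges of the 1-lane have this bit equal to zero. Compare each of them with the all-ones edge of its layer. Require all differences but the last to be at most $\alpha/(10k)$ in modulus, and their total to be at most $1/\ln n$ in modulus. This has conditional probability at least $c/\ln n$.

A subpath of a lane then deviates by at most $\alpha/2+\alpha/5+(m+2)/\ln n\le\alpha$. Each remaining entry is as required with probability at least $c$. So a trap has probability at least $c^h(\ln n)^{-m}=n^{-a'-o(1)}$. There are $cn/h$ disjoint places for it, so with high probability one exists.

*The edge $e^*$ is optimal.* The outer cells of a trap are good. The other cells are not, since they have entries below $2\alpha$. So the inner pins of the outer cells bound a segment $J_0$.

Define the *deficit* of a path in $\Gamma_{J_0}$ as the sum of the largest reference weights of its layers, minus its weight. It differs from the loss by a constant. For the reference weights, $e^*$ contributes $1-20\alpha$, a toll contributes $\frac12-7\alpha$, and a core edge outside the lanes contributes $1-2\alpha$. If a path has $j$ core edges outside the lanes, its true deficit is within $(2j+2)\alpha$ of its reference deficit.

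Thus the zero path has deficit at most $1-18\alpha$. A path whose core lies in the 1-lane has deficit at least $1-16\alpha$. A path with $j\ge1$ has deficit at least $1-6\alpha$. Hence $\mathbf y^*$ follows the 0-lane in the core and contains $e^*$.

*The edge $e^*$ is rare.* Give each path the mass $e^{-\beta\cdot\text{deficit}}$. The paths of the 1-lane have deficit at most $1$, so the total mass is at least $2^me^{-\beta}$.

A path through $e^*$ has deficit at least $1-22\alpha$, plus $1-4\alpha$ for each core edge outside the lanes, plus $\frac12-7\alpha$ for each toll. We sum over the two halves of the core separately. In one half there are at most $(Ch)^j$ ways to choose $j$ edges outside the lanes. These determine the half path up to its $m/2$ spare bits.

The half paths that use no edge of the 1-lane contribute $O(1)$. A half path that uses such an edge has $j\ge1$, and if $j=1$ it pays the toll. These contribute at most $\Lambda2^{m/2}e^{-\beta(3/2-11\alpha)}$. Outside the core there are boundedly many choices. So the paths through $e^*$ have mass at most

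$$\Lambda e^{-\beta(1-22\alpha)}\bigl(1+2^{m/2}e^{-\beta(3/2-11\alpha)}\bigr)^2.$$

Dividing by $2^me^{-\beta}$ proves (21) for $J_0$. Any other window containing the layer of $e^*$ contains $J_0$. Repairing the two ends of $J_0$ gives $\pi_\beta^J(e^*)\le4^k\pi_\beta^{J_0}(e^*)$. □

**Proof of Theorem 2(a):** Since $1-3/d<a<1$, we can choose $\varepsilon\le c_0a/d$ so small that

$$a+\varepsilon<1,\qquad1-\frac{3(a-\varepsilon)}{d(a+\varepsilon)}<a-\varepsilon.$$

Put $B_1=\lceil(a+\varepsilon)h\ln2/3\rceil$. Since $d\ge3$, we have $B_1-B_0\to\infty$. Convexity, (E3) and $\beta_*=o(h)$ give

$$\ln\frac{Z_J(B_0)}{Z_J(B_1)}\le\frac{B_1-B_0}{B_1-\beta_*}\ln Z_J(\beta_*)\le(a-\varepsilon)h\ln2.$$

So Theorem 5 applies. While $\beta_t\le B_1$, the optimum is generated only with negligible probability. It suffices to show that one of its edges dies out during this time.

Take $e^*$ from Lemma 4 with $a'=a+\varepsilon$. Let $t'$ be the first generation with $\beta_t\ge B_1-2$. Then $\beta_{t'}=B_1-2+O(\Lambda/\sqrt n)$. In the proof of Theorem 5 we found $K_tZ_J(\beta_t)=1+o(1)$. Hence

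$$p_{t'}(\gamma)\le2\,\pi^J_{B_1-2}(\gamma)\,R_{t'}(\gamma)\qquad\text{on }\Gamma_J,$$

where $ER_{t'}(\gamma)\le4$. For $\alpha$ small, (19) and (21) now bound the expectation of $p_{t'}(e^*)$, outside the negligible failure event, by $2^{-(a+\varepsilon/2)h}$.

Let $n_j=\mu p_{t'+j}(e^*)$ count the selected points that carry $e^*$. By Markov's inequality, $n_0\le\sqrt n\,2^{-\varepsilon h/4}$ with high probability.

Let $T=\lfloor\sqrt n/\ln^Cn\rfloor$ with $C$ large. During the next $T$ generations $\beta_t$ stays below $B_1$. By Theorem 4, given the past and the threshold, $n_{j+1}$ is binomial with parameters $\mu$ and

$$P\le\Bigl(1+\frac1{2T}\Bigr)\frac{n_j}\mu.$$

In the negligible event that a model is not regular or a threshold is not typical, we set all later $n_j$ to zero.

For $P\le1/10$ and $0\le x\le1$,

$$Ee^{-x\,\mathrm{Bin}(\mu,P)}=\bigl(1-P(1-e^{-x})\bigr)^\mu\ge\exp\bigl(-\mu P(x-x^2/5)\bigr).$$

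The numbers $x_j=1/(1+(T-j)/10)$ satisfy $(1+\frac1{2T})(x_{j+1}-x_{j+1}^2/5)\le x_j$. Therefore

$$E\bigl[e^{-x_{j+1}n_{j+1}}\bigm|\text{past}\bigr]\ge e^{-x_jn_j}$$

if $P\le1/10$. If $P>1/10$, the right side is at most $e^{-\mu/(20T)}$, which is negligible. Iterating gives

$$Ee^{-n_T}\ge Ee^{-10n_0/T}-o(1)=1-o(1).$$

So $n_T=0$ with high probability, and $\mathbf y^*$ can no longer be generated. □

**Proof of Theorem 2(b):** We compare FDA with the neutral process, which draws $\mu$ points and keeps them all. Let $T=\lceil\mu\ln(2\mu)\rceil$. The selected points form one of at most $2^N$ subsamples, each distributed as a neutral sample. So any event concerning the first $T$ selected populations is at most $2^{NT}=e^{o(n)}$ times as likely as in the neutral process.

If FDA ever generates $\mathbf y^*$, then either $\mathbf y^*$ lies in one of these populations or $p_T(\mathbf y^*)>0$. In the neutral process $p_t(\mathbf y^*)$ is a martingale, by Lemma 2. So there the first event has probability at most $T\mu2^{-n}$.

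For the second event, reveal the neutral process layer by layer, each layer for all $T$ generations. Suppose that the optimal edges of the earlier layers survive. Let $x_t$ be the probability of the next optimal edge given its first vertex. Then $x_0\le1/2$, and $x_{t+1}$ is the success frequency in at most $\mu$ trials with probability $x_t$. Thus $P(x_T=1)\le1/2$ and

$$P(0<x_T<1)\le2\mu\,E\,x_T(1-x_T)\le\frac\mu2\Bigl(1-\frac1\mu\Bigr)^T\le\frac14.$$

The second event therefore has neutral probability at most $(3/4)^l$. Both bounds remain exponentially small after multiplication by $e^{o(n)}$. □

## 10. Conclusion

On random chains, FDA with truncation selection and a large enough population follows the Boltzmann distributions locally. In each generation it advances by $I$ in Fisher length. This explains why the time to convergence is proportional to $\sqrt n/I$, and it identifies $\frac\pi2\sqrt n$ in Equation 2 as the length of one particular curve.

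The time is determined by the typical parts of the function. The critical population size is determined by its worst stretch of logarithmic length. This is a precise form of the observation of Mühlenbein and Mahnig that difficulty shows up in the population size. It also shows that no rule of the form $N\ge\sqrt n\ln^Cn$ guarantees success on random overlapping chains.

The results are asymptotic, and the factor $2^h$ overtakes high powers of $\ln n$ only for very large $n$. They do not cover elitism, learned factorizations, tables with discrete values or two-dimensional grids. It also remains open whether FDA fails for every population size between the two cases of Theorem 2.
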